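# MINIMAX RESOURCE ALLOCATION WITH SEVERAL CRITERIA: DESCENT IS SHORT FOR TWO AND PSPACE-COMPLETE FOR THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single divisible resource is allocated so as to minimize a sum of $k$ criteria of the form $\max_i f_{ic}(x_i)$. The costs $f_{ic}$ are continuous, piecewise linear, possibly multimodal, and given by their breakpoints in binary. We consider the problem of moving from a given allocation to an exact local minimum without ever exceeding the initial cost. For $k\le2$ a path with polynomially many segments always exists. It can be computed in polynomial time when only a bounded number of activities share the same pair of costs at an interior breakpoint, and in every case for the fair objective $\max_i f_i-\min_i f_i$. Without the restriction on ties, finding any local minimum for $k=2$ is NP-hard. For $k\ge3$ the descent problem is PSPACE-complete, and there are instances in which every such path has exponentially many segments.

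Categories and Subject Descriptors: G.1.6 [**Mathematics of Computing**]: Optimization; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Theory, Algorithms

Additional Key Words and Phrases: Resource allocation, minimax optimization, multicriterion optimization, local optimization, multimodal functions, PSPACE-completeness

## 1. INTRODUCTION

In minimax resource allocation, a quantity $L$ is divided among $n$ activities and the division is judged by the worst resulting cost. When there are several kinds of cost, the trade-off among them leads to the following problem.

$$\text{MULTIMAX:}\quad\text{Minimize}\quad \Phi(x)=\sum_{c=1}^kF_c(x),\qquad F_c(x)=\max_i f_{ic}(x_i) \tag{1}$$

$$\text{Subject to}\quad \sum_{i=1}^n x_i=L,\qquad \alpha_i\le x_i\le\beta_i. \tag{2}$$

Positive weights on the criteria can be absorbed into the costs. If a parallel job has $k$ phases separated by synchronization barriers, and processor $i$ needs time $f_{ic}(x_i)$ in phase $c$, then $\Phi$ is the completion time. With $k=2$ and $f_{i2}=-f_{i1}$, $\Phi$ is the spread between the largest and smallest costs, the usual objective of fair allocation.

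The classical theory assumes monotone costs [2], [8]. Haddad [6] removed that assumption for $k=1$. He characterized the local minima by the directions in which the individual costs vary, and proposed using the resulting topography to make trade-offs with further criteria. Two questions were left open:

1. Can a local minimum actually be reached efficiently from a given allocation?
2. How much of the simple one-criterion topography survives when criteria are combined?

We answer both for piecewise linear costs. The task, called DESCENT, is to find a local minimum that can be joined to a given allocation $x^0$ by a feasible path on which $\Phi\le\Phi(x^0)$. Any method that moves continuously without increasing the objective and ends at a local minimum solves this task. There are three results.

1. With at most two criteria, a path with polynomially many segments always exists. It is computable in polynomial time if ties between breakpoints have bounded multiplicity, and always for the fair objective (Theorem 1 and its corollary).
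2. With two criteria and unrestricted ties, recognizing a local minimum is coNP-complete and finding one is NP-hard (Theorem 2).
3. With three criteria, DESCENT is PSPACE-complete and may require exponentially many segments, whatever method is used (Theorem 3).

The closest algorithmic result known to us is that of Vavasis [13], who finds a local minimum of a separable quadratic under one resource constraint in polynomial time. Recognizing and finding local minima of general quadratic programs are hard problems [10], [1], and Theorem 2 uses a homogeneity argument of the kind found in those papers. PSPACE-completeness of reaching a local optimum from a given start is known for discrete local search [12]. Hard planar landscapes are constructed in [4] and [7], where the objective is specified by a circuit. In Theorem 3 the data are only explicit graphs of functions of one variable and one equation, so the memory and logic must come from the allocation problem itself. The memory element is a form of the hysteresis relay [11], and the computation simulated is reversible [9], [3]. The level-by-level picture in Section 2.4 is that of the mountain climbing problem [5].

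## 2. DEFINITIONS AND PRELIMINARY ANALYSIS

### 2.1 Problem Formulation

The $k$ costs of activity $i$ are continuous and piecewise linear on $[\alpha_i,\beta_i]$, with a common list of breakpoints. All data are rational and written in binary. Let $m$ be the total number of breakpoints, endpoints included, and let $C$ be the set defined by (2). Local minima are taken relative to $C$ and need not be strict.

The *valley* $V(x^0)$ is the path component of $\{x\in C:\Phi(x)\le\Phi(x^0)\}$ containing $x^0$. DESCENT asks for a local minimum in $V(x^0)$.

For $k=2$, the *tie number* $\mu$ is the largest number of activities having an interior breakpoint with one and the same pair of costs. We treat $k=1$ by adding the constant costs $f_{i2}=-i$, which gives $\mu\le1$.

### 2.2 Level Vectors

For $t\in\mathbb R^k$ write $\eta=\sum_ct_c$. A value $\xi$ is *admissible* for activity $i$ at $t$ if $f_{ic}(\xi)\le t_c$ for all $c$. Put

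$$Z=\{(t,x):x\in C,\ \text{each }x_i\text{ is admissible at }t\}.$$

Since $F=(F_1,\dots,F_k)$ is continuous, the local minima of $\eta$ on $Z$ are exactly the points $(F(x),x)$ with $x$ a local minimum of $\Phi$. A path in $Z$ from $(F(x^0),x^0)$ on which $\eta$ does not increase projects into $V(x^0)$.

Choosing one linear piece for each activity cuts a polyhedron out of $Z$, and $Z$ is the union of these polyhedra. A point fails to be a local minimum exactly when one of the polyhedra containing it has a lower point. We may then move along a segment to a basic optimal point of that polyhedron. No polyhedron is used twice, and the size of the new point does not depend on earlier steps. Hence DESCENT always has a solution, and one can be found in polynomial space.

### 2.3 A Local Test for Two Criteria

Call criterion $c$ *tight* for $i$ if $f_{ic}(x_i)=t_c$.

**LEMMA 1**

*Let $k=2$ and $(t,x)\in Z$. Suppose that $\mu'$ activities are at an interior breakpoint with both criteria tight, so that $\mu'\le\mu$. By solving at most $2^{\mu'+3}$ linear programs one can either certify that $(t,x)$ is a local minimum or find an improving direction.*

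PROOF

An improving direction $(\theta,d)$ must satisfy $\theta_1+\theta_2<0$, $\sum d_i=0$, the sign conditions at the bounds, and $f'_{ic}(x_i;d_i)\le\theta_c$ for each tight pair. Enumerate the signs of $d_i$ for the $\mu'$ activities. For each $c$, enumerate also whether $\theta_c<0$ or $\theta_c\ge0$.

The only nonlinear conditions left concern activities at an interior breakpoint with one tight criterion $c$. Write the directional derivative as $ad_i$ for $d_i\ge0$ and $a'|d_i|$ for $d_i\le0$. If $\theta_c\ge0$, the condition is equivalent to the two linear inequalities $\max(a,0)d_i\le\theta_c$ and $-\max(a',0)d_i\le\theta_c$. If $\theta_c<0$, then $d_i$ must lie on a side with a negative coefficient. This leaves a choice only when $a,a'<0$, and the choice is between two opposite rays.

If just one activity has such a choice, try both rays. If several do, send one to the left and the rest to the right. Their increments can then be given any total, so nothing is lost. By homogeneity, the strict inequalities can be replaced by $\le-1$. ∎

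### 2.4 Slabs and Component Graphs

Let $k=2$. In the $t$-plane draw the lines $t_c=f_{ic}(b)$ for all breakpoints $b$. For each linear piece on which $(f_{i1},f_{i2})$ is not constant, draw also the line containing its image. There are at most $3m$ lines. The values of $\eta$ at their intersection points are the *critical levels*. There are $O(m^2)$ of these, and $Z$ has no point below the lowest.

A *slab* is the open region between consecutive critical levels, or above the highest. The lines cross a slab without meeting in it. They divide it into a linearly ordered sequence of open segments, called *sides*, and open regions, called *bands*.

On one linear piece, the admissible values form an interval. Its endpoints are selected from the two breakpoints and the solutions of $f_{ic}(\xi)=t_c$, and the order of these candidates changes only on the lines drawn. Over a fixed side or band, therefore, the admissible set of activity $i$ consists of a fixed list of components $[l(t),u(t)]$ with affine endpoints. We extend these endpoints to the closure.

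The *component graph* of activity $i$ has the components over sides as vertices and the components over bands as edges. An edge is attached, on each bounding side, to the vertex containing its limit. The edge is *leading* at that vertex if their left endpoints coincide along the side.

**LEMMA 2**

*(i) The component graph is a forest.*

*(ii) A vertex has at most one leading edge in each adjacent band. An edge whose left endpoint meets that of the vertex at one point of the open side is leading.*

PROOF

(i) Fix a level $\eta$ inside the slab and let

$$\Omega=\{(\tau,\xi):\xi\text{ is admissible at }(\tau,\eta-\tau)\}.$$

For each $\xi$, the values of $\tau$ with $(\tau,\xi)\in\Omega$ form an interval.

A cycle in the graph gives a simple closed curve in $\Omega$: follow the midpoints of its edge components and join them inside its vertex components. Every point inside the curve lies between two points of the curve with the same $\xi$, and so belongs to $\Omega$. But a line $\tau=\text{const}$ in a band used by the cycle crosses the curve in distinct components. Two of these would be joined by a segment inside the curve, which is impossible.

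(ii) The difference between the two left endpoints is affine and nonnegative on the side. This proves the second assertion.

Suppose that two edges in one band are both leading. They are separated by a breakpoint $b$ with $f_{ic}(b)>t_c$ throughout the band, for some $c$. Passing to the side, we find that $b$ is the left endpoint of the vertex and that the side lies on $t_c=f_{ic}(b)$. The other level $t_{c'}$ varies over an open interval along the side, so $f_{ic'}(b)<t_{c'}$.

The left one of the two edges supplies points approaching $b$ from the left at which $f_{ic}<f_{ic}(b)$. Thus $f_{ic}$ increases on the piece ending at $b$. Points just to the left of $b$ are then admissible on the side, a contradiction. ∎

## 3. MAIN RESULTS

### 3.1 Two Criteria

**THEOREM 1**

*Let $k\le2$. Every $x^0\in C$ is joined to a local minimum by a polygonal path in $V(x^0)$ with $O(m^5)$ segments. For rational $x^0$, the path can be computed in time $2^\mu$ times a polynomial in the input size. It can also be computed in polynomial time with an NP oracle.*

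PROOF

We descend in $Z$ from $(F(x^0),x^0)$. At a critical level we test for local minimality, using Lemma 1 or the oracle. If the test fails, we move to a lower point as in Section 2.2. Since there are $O(m^2)$ slabs, it suffices to show that inside a slab $O(m^3)$ linear programs lead either to its bottom or to a local minimum.

A *configuration* over a side or band is a choice of one component for each activity. Its polyhedron consists of the $(t,x)$ with $t$ in the closure of that side or band, $l_i(t)\le x_i\le u_i(t)$ and $\sum x_i=L$. This polyhedron lies in $Z$.

Each move minimizes $\eta$ over such a polyhedron containing the current point. We stop on reaching the bottom of the slab. We also stop if an optimum lies over an open band, since it is then a local minimum on $Z$. Otherwise, after at most two moves, we are at the optimum of a configuration over a side.

*The direction of the imbalance is preserved.* At the lower end of this side, either $\sum l_i>L$ or $\sum u_i<L$. Reflecting all the $x_i$ if necessary, assume the former and call the configuration *overfull*.

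The inequality $\sum u_i\ge L$ holds at the current point and at the lower end, hence between them. It is therefore $\sum l_i\le L$ that stops the descent along the side. So $x_i=l_i(t)$ for every $i$.

By Lemma 2(ii), all nearby points of $Z$ over an adjacent band belong to the configuration of leading edges, if that configuration exists. Minimize over the at most two such polyhedra. If neither gives an improvement, we have a local minimum. Otherwise move to an improving optimum. Unless we stop, it lies on the opposite side of the band, because we had already minimized on the near side. Pass to the vertices there and minimize along the new side.

The polyhedron of the band missed the bottom of the slab. Along the bottom edge of the band, the disjoint open conditions $\sum l_i>L$ and $\sum u_i<L$ therefore cover every point. The first holds at one end, so it holds throughout. Passing from edges to vertices can only increase the $u_i$. Consequently the new configuration, unless it reaches the bottom, is again overfull.

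*Counting moves.* Call a crossing a *jump* if some activity arrives along an edge that is not leading at the vertex reached. Departures use only leading edges, so that activity can never return along this edge. By Lemma 2(i) it never reaches the other end of the edge again. There are $O(m^2)$ edges in all, and hence $O(m^2)$ jumps.

After a crossing that is not a jump, the leading edges pointing backward form the configuration just optimized. The next crossing must therefore continue in the same direction. Thus there are $O(m)$ crossings between jumps and $O(m^3)$ in the slab.

Every move ends at a basic solution of a linear program formed from the input, so all numbers have polynomial size. ∎

**COROLLARY**

*DESCENT is solvable in polynomial time for $k=1$, and for the objective $\max_if_i(x_i)-\min_if_i(x_i)$, with no assumption on ties.*

PROOF

In the first case $\mu\le1$. In the second, an activity with both criteria tight forces $\Phi=0$, which is a global minimum. At every other point $\mu'=0$ in Lemma 1. ∎

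### 3.2 The Effect of Ties

**THEOREM 2**

*For $k=2$, deciding whether a given allocation is a local minimum is coNP-complete, and finding any local minimum is NP-hard.*

PROOF

Membership in coNP follows from Section 2.2. Let positive integers $w_1,\dots,w_n$ be an instance of PARTITION, and put $\delta=1/(2\sum w_i)$. Take $L=0$, $|x_i|\le w_i$ and

$$f_{i1}=-|x_i|/w_i,\qquad f_{i2}=(1-\delta)|x_i|/w_i. \tag{3}$$

With $z_i=|x_i|/w_i$ we have $\Phi=(1-\delta)\max z_i-\min z_i$.

A partition gives a feasible ray from $0$ on which $\Phi<0$. Conversely, suppose $x\ne0$ and $\Phi(x)\le0$. Then every $z_i$ is at least $(1-\delta)\max_j z_j$. From $\sum x_i=0$ we obtain $|\sum\operatorname{sgn}(x_i)w_i|\le1/2$, so the signs give a partition.

Hence $0$ is a local minimum exactly when there is no partition. By homogeneity, no local minimum has $\Phi>0$. So every nonzero local minimum displays a partition, and any local minimum decides the instance. ∎

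### 3.3 Three Criteria

**THEOREM 3**

*Let $k\ge3$.*

*(i) DESCENT is PSPACE-complete.*

*(ii) For every integer $\gamma\ge3$ there is an instance of size polynomial in $\gamma$ in which every polygonal path in $V(x^0)$ from $x^0$ to a local minimum has at least $2^{\gamma-1}-2$ segments.*

It suffices to take $k=3$, since further criteria may be identically zero. We use the following known fact [3], which builds on reversible simulation of space-bounded computation [9].

> Given a reversible Boolean circuit $\pi$, a string $u$ and an integer $T$ in binary, computing $\pi^T(u)$ is PSPACE-hard.

A level surface of $\eta$ is now a plane. We shall force $F(x)$ to follow an exponentially long track in that plane, each traversal performing one step of the computation. Section 3.4 describes the track. Section 3.5 builds an energy that confines a point to the track and drives it forward. Section 3.6 realizes that energy by activities, and Section 3.7 completes the proof.

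### 3.4 The Track

**Registers.** Choose $\gamma\ge3$ with $2^\gamma>T+3$. A *state* is a pair $(j,u')$ whose *time* $j$ lies in $\{0,\dots,2^\gamma-1\}$. Its successor has time $j+1 \bmod 2^\gamma$. The string of the successor is $\pi(u')$ if $2\le j<T+2$, and $u'$ otherwise. Successor and predecessor both have circuits of polynomial size.

Let $\sigma_1,\dots,\sigma_{2^\gamma}$ be consecutive states with $\sigma_2=(2,u)$. Then $\sigma_{2^\gamma-1}$ contains $\pi^T(u)$, and $\sigma_{2^\gamma}$ has time $0$.

The *phase* of a state is $\lfloor j/2\rfloor\bmod2$. The two neighbors of a state have different phases. A *register* holding a state is the following list of bits, called *cells*:

1. The phase.
2. For each bit of the state and each $a\in\{0,1\}$, the conjunction of that bit with "the phase is $a$."
3. The gates of a circuit that computes, from these cells, the state itself, its neighbor of phase $0$ and its neighbor of phase $1$. Each gate is a conjunction of two literals, and each output is a literal.

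We use a west and an east register. In *lane* $j$, for $1\le j<2^\gamma$, they hold $\sigma_j$ and $\sigma_{j+1}$, with the state of odd index in the west. Write $z_W,z_E$ for their phases and $j_W,j_E$ for their times.

Every cell other than a phase is a conjunction of two literals, each referring to an earlier cell of the same register or to a cell of the other register. For cells of the second kind this holds because the other register contains its neighbor of phase $a$.

**Coordinates.** Let $e_1=(1,0)$, $e_2=(-\frac12,\frac{\sqrt3}2)$ and $e_3=(-\frac12,-\frac{\sqrt3}2)$. Write

$$t_c=e_c\cdot p+\eta/3,\qquad p=(s,y).$$

East and north are the directions of increasing $s$ and $y$. For a planar point $q$, write $q_c=e_c\cdot q$. Put $G=10^4$, $H=12G$ and $D=100H$.

**Lanes as curves.** Each lane is drawn as a curve $y=GY(s)$, $0\le s\le N$. The interval $[0,N]$ is divided into *stations* of length $D$, of which there are polynomially many.

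In a *cell station*, $Y$ is constant, and the cell has a *center* $o$ at the middle of the station and at a specified height. In a *shift station*, $Y$ changes by a specified amount times a fixed $C^1$ piecewise quadratic step from $0$ to $1$, constant near both ends of the station. Starting at $s=0$ with $Y=z_W$, the stations are as follows.

* The west phase cell, with center at height $G/2$.
* A shift by $z_E$.
* For each further west cell $U\wedge U'$, in order: shifts by $4U$ and $4U'$, the cell station with center at height $7G$, and shifts by $-4U'$ and $-4U$.
* One *central station*, in which $Y=z_W+z_E$.

The eastern part is the mirror image, with the registers exchanged. We move the centers slightly so that their coordinates $o_c$ are rational.

A lane passes north of a center exactly when the cell equals $1$, and clears it by more than $G/3$. The *memory side* of a west cell is the east, and that of an east cell is the west.

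Direct lane $j$ eastward for even $j$ and westward for odd $j$. It runs east exactly when $z_W=z_E$. Lanes $j-1$ and $j$ have endpoints at heights $0$ and $G$, on $s=0$ for even $j$ and on $s=N$ for odd $j$. Join these endpoints by an outward semicircle. The resulting directed $C^1$ curve $\Gamma$ has curvature at most $2\cdot10^{-4}$.

A point of the *tube* is a position along $\Gamma$, a normal offset of size at most $10$, and a value $|\eta|\le0.01$. It determines $t$ and the values of the cells. On a semicircle only one register is common to the two lanes, and nothing below will depend on the other. Different points of the tube may have the same $t$. All have $p$ in the rectangle $-G\le s\le N+G$, $|y|\le H$.

**Patterns.** In a station, the *pattern* of a lane is the family of curves $y=G(Y(s)+i)$, $i\in\mathbb Z$, with curve $i$ directed east when $z_W+z_E+i$ is even. For $s<0$ or $s>N$, the pattern is the directed semicircle.

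In a station the pattern is determined by the function $Y-z_W-z_E$ modulo $2$. Inspection of the stations gives the following property.

> (P) In each station, and at each end, the pattern depends on at most one cell. The station or end lies on the memory side of that cell, at least $D/2$ from its center.

At the west end and in the first two stations, that cell is $z_E$. In a shift by $\pm4U$, it is the cell of $U$. In the other cell stations and the central station, no cell is needed. The eastern part is symmetric.

### 3.5 The Energy

A *ramp* is a function

$$r_c^\tau(t)=\min\{1,\max\{0,10(\tau-t_c)\}\}.$$

A *term* is a function $w\max_{c\in I}r_c^{\tau_c}$ with $w>0$ and $\emptyset\ne I\subseteq\{1,2,3\}$. A *ridge* is a linear combination of single ramps and a constant. A *profile* is a sum of terms and a ridge.

For a planar point $q$, put $u_c^-=r_c^{q_c-1}$ and $u_c^+=1-r_c^{q_c+1.1}$. Define the hexagonal *bump*

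$$B_q=\Big(1-\sum_c(u_c^++u_c^-)\Big)_+.$$

For $|\eta|\le0.01$, it equals $1$ when $|p-q|\le0.99$ and vanishes when $|p-q|\ge1.28$. Its integral over $q$ lies between $3$ and $5$.

**LEMMA 3**

*For $|\eta|\le0.01$, the bump is a profile.*

PROOF

We claim that

$$B_q=1-\sum_c(u_c^++u_c^-)+\sum_{c\ne c'}(u_c^++u_{c'}^--1)_+. \tag{4}$$

The numbers $t_c-q_c$ sum to $\eta$. If two of the $u$'s with the same superscript are positive, the remaining coordinate therefore has its opposite $u$ equal to $1$. Both sides of (4) then vanish. Otherwise at most one $u^+$ and one $u^-$ are positive, and (4) is immediate.

Finally,

$$(u_c^++u_{c'}^--1)_+=\max(1-u_c^+,\,u_{c'}^-)-(1-u_c^+),$$

which is a term minus a ramp. ∎

**A height along the pattern.** Let

$$\kappa(s)=s+\pi G/4\quad(s\le N/2),\qquad \kappa(s)=s-N-\pi G/4\quad(s\ge N/2+1),$$

with linear interpolation between. Here $\pi$ is the usual constant. Put $h=-\kappa$ on eastbound curves and $h=\kappa$ on westbound curves. Along each semicircle, let $h$ fall at unit rate from $\pi G/4$ to $-\pi G/4$.

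Then $h$ is continuous along $\Gamma$. It falls at a rate of at least $0.99$, except on $N/2\le s\le N/2+1$, where it rises at a rate less than $N+2G$.

Let $d(q)$ be the distance from $q$ to the pattern and $\hat q$ the nearest point of the pattern. Put

$$\omega(q)=N+h(\hat q)+100\,d(q)\quad\text{if }d(q)\le20,$$

and $\omega(q)=0$ otherwise. Thus $0\le\omega\le2N$.

**The three parts of the energy.** Let $Q$ consist of the points of the rectangle with all $q_c\in\rho\mathbb Z$, where $\rho$ is a sufficiently small rational multiple of $1/N$. Let $A$ be the area per lattice point. Define

$$E=E_{\rm slope}+E_{\rm wall}+E_{\rm clock},$$

$$E_{\rm slope}=\sum_{q\in Q}A\,\omega(q)B_q,\qquad E_{\rm wall}=M\sum_{q\in Q,\ |d(q)-10|\le0.01}B_q,$$

$$E_{\rm clock}=-100N\big(j_E(1-\varphi)+j_W\varphi\big).$$

Here $M=600N2^\gamma$. The ridge $\varphi$ rises linearly from $0$ to $1$ as $t_1$ goes from $N/2-5$ to $N/2+5$.

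The weights $A\omega(q)$ are rounded to nonnegative rationals, with error at most $A\rho$. The wall may also include points with $|d(q)-10|\le0.02$. With these tolerances all weights are computable in polynomial time. By (P), the weight of each bump depends on at most one cell.

On the tube, for any planar unit vector $v$ and at fixed $\eta$, the one-sided directional derivative satisfies

$$D_vE_{\rm slope}=\int D_v\omega(q)\,B_q\,dq+O(N\rho). \tag{5}$$

To see this, note that $D_vB_q$, as a function of $q$, is bounded and piecewise constant, with discontinuities on a bounded number of segments of bounded length. On the support of the bump, $\omega$ and its Lipschitz constant are $O(N)$. The sum thus differs from $\int\omega\,D_vB_q\,dq$ by $O(N\rho)$, and integration by parts gives (5).

Choose $\rho<0.001$ so that the error in (5) is below $0.1$. The same comparison for values gives $0\le E_{\rm slope}\le11N$.

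**LEMMA 4**

*Consider a point of the tube at which $E_{\rm wall}<M$. Its offset is at most $9.02$. Unless it lies in the central station of the last lane, there is a planar unit vector $v$ with $D_vE\le-1$.*

PROOF

If the offset exceeded $9.02$, some wall center would lie within $0.99$ of $p$, and its bump alone would contribute $M$.

*Offset at most $8$.* No wall bump is present near $p$. Let $v$ be the forward tangent of $\Gamma$. Away from the rise of $h$, the curvature bound gives $D_v\omega\le-0.8$ within distance $1.28$ of $p$. By (5), $D_vE_{\rm slope}\le-2$. The clock does not increase in this direction, except in the central station of the last lane.

If the disc of radius $1.28$ meets the rise of $h$, then $D_vE_{\rm slope}\le6N$. There $D_vE_{\rm clock}=-10N$, since the time advances by one along each lane other than the last.

*Offset greater than $8$.* Let $v$ be the unit normal pointing toward $\Gamma$. Then $D_v\omega\le-90$ within distance $1.28$ of $p$. In the central station $v$ is vertical, so neither the rise of $h$ nor the clock contributes. It remains to show that no wall bump increases.

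Let $q$ be a wall center with $|p-q|\le1.28$. Since $d(q)\ge9.98$ and $d(p)\le9.02$, the curvature bound gives $v\cdot(p-q)\ge0.95$. If $u_c^\pm$ is positive at $p$, or at points arbitrarily near $p$, then $\pm e_c\cdot(p-q)\ge0.99$.

Since $0.95/1.28>1/\sqrt2$, both $v$ and $\pm e_c$ make angles less than $45^\circ$ with $p-q$. Hence $\pm e_c\cdot v>0$, and $u_c^\pm$ does not decrease along $v$. Therefore $B_q$ does not increase. ∎

### 3.6 Realizing the Energy

We describe an activity by the polygonal curve $\xi\mapsto(f_{i1},f_{i2},f_{i3})(\xi)$, giving its vertices and the $\xi$-length of each segment. Each activity will have a continuous *rest position* $\lambda_i$ on the tube, admissible at $t$. The aim is to make $\sum\lambda_i$ reproduce $E$.

Put $R=10N$. Let $\varepsilon>0$ be small. An *error* will mean $\varepsilon$ times a function with values in $[0,1]$ and Lipschitz constant at most $2$. Each activity contributes at most four errors.

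**Plain activities.** Suppose a curve runs from $(R,R,R)$ to $(-R,-R,-R)$, and on each segment every coordinate either strictly decreases or stays at $-R$. Its admissible set is an interval. The left endpoint is the sum, over segments $PP'$, of the length of the segment times the fraction

$$\max_{c:\,P_c>P'_c}\frac{P_c-t_c}{P_c-P'_c},\quad\text{truncated to }[0,1]. \tag{6}$$

For a term $\psi=w\max_{c\in I}r_c^{\tau_c}$, use the following vertices. Coordinates not specified equal $-R$.

* $P_0=(R,R,R)$.
* $P_1$ has coordinates $\tau_c$ for $c\in I$.
* $P_2$ has coordinates $\tau_c-0.1$ for $c\in I$.
* $P_6=(-R,-R,-R)$.

Give the three segments lengths $\varepsilon,w,\varepsilon$, and let $\lambda_i$ be the left endpoint. By (6), it equals $\psi$ plus errors.

**Readers.** Next we make a term depend on a cell with center $o$. A *reader* has a *push coordinate* $a$ and a *latch coordinate* $b$. Readers come in pairs:

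* for a west cell, $(a,b)=(1,2)$ and $(1,3)$;
* for an east cell, $(a,b)=(2,1)$ and $(3,1)$.

A reader may carry a term $\psi$ with $a\in I$ and $\tau_a\ge o_a+2$. Its curve is $P_0,\dots,P_6$, with segment lengths $\varepsilon,w,\varepsilon,M,\varepsilon,\varepsilon$. The new vertices are as follows, again with unspecified coordinates equal to $-R$.

* $P_3$ has coordinate $a$ equal to $o_a$.
* $P_4$ has coordinate $a$ equal to $o_a-0.1$.
* $P_5$ has coordinate $a$ equal to $o_a-1$ and coordinate $b$ equal to $o_b$.

A reader carrying no term goes directly from $P_0$ to $P_3$ along a segment of length $\varepsilon$.

Let $\xi^*$ be the position of $P_5$. The peak of coordinate $b$ at $\xi^*$ is the only departure from monotonicity. It makes $\xi^*$ inadmissible when $t_b<o_b$.

In a lane where the cell equals $1$, call the reader involving coordinate $2$ *free* and the reader involving coordinate $3$ *held*. Reverse these names when the cell equals $0$. Throughout the tube,

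$$\text{held:}\qquad t_b\ge o_b-1\ \Longrightarrow\ t_a\le o_a-2, \tag{7}$$

$$\text{free:}\qquad t_b\le o_b+1\ \Longrightarrow\ t_a\ge o_a+1. \tag{8}$$

To verify this, measure $s,y$ from $o$. Up to $\eta/3$, the three differences $t_c-o_c$ are

$$s,\qquad(-s+\sqrt3y)/2,\qquad(-s-\sqrt3y)/2.$$

In the cell's station, $y>G/4$ if the cell is $1$ and $y<-G/4$ if it is $0$, which gives (7) and (8). Outside the station $|s|\ge49H$ and $|y|\le2H$. There each implication has either a false hypothesis or a true conclusion.

For a held reader, let $\lambda_i$ be the least admissible value not below $\xi^*$. This is $\xi^*$ plus an error.

For a free reader, let $\lambda_i$ be the value given by (6) when the peak is ignored. It equals $\psi+Mr_a^{o_a}$ plus errors. It is admissible, because (8) puts it at or before $P_3$ whenever $t_b\le o_b$.

The two definitions agree when $t_b\ge o_b$ and $t_a\le o_a-1$. This is the case for all west readers on the west semicircles and all east readers on the east semicircles. So $\lambda_i$ is continuous on the whole tube.

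Let $z$ be the cell's value. Give a term $\psi$ to the reader that is free when $z=z_0$, and no term to its partner. Up to a constant and errors, their rest positions sum to

$$\mathbf 1[z=z_0](\psi-w)+Mr_a^{o_a}, \tag{9}$$

where $a$ is the push coordinate of the free reader. For a west cell, the last summand is the ridge $Mr_1^{o_1}$. For an east cell, it is $M\min(r_2^{o_2},r_3^{o_3})$ in every lane. A plain activity for $M\max(r_2^{o_2},r_3^{o_3})$ turns the latter into a ridge.

Call a function on the tube *realizable* if it is the sum of the rest positions of a family of plain activities and readers, up to errors and a ridge that is the same in all lanes. Every profile is realizable. We have just shown that $\mathbf 1[z=z_0](\psi-w)$ is realizable for every term that the appropriate reader can carry.

A ramp $r_c^\tau$ is *located* at the point where the line $e_c\cdot p=\tau$ crosses $y=0$. Within the rectangle it varies only within horizontal distance $2H$ of its location.

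**LEMMA 5**

*Let $g$ be a profile that vanishes at the center of a cell. Suppose all its ramps are located on the memory side, at horizontal distance at least $40H$ from the center. Then $\mathbf 1[z=z_0]\,g$ is realizable, with a bounded number of activities for each term or ramp of $g$.*

PROOF

A ramp located on the memory side, well away from the center, equals either $1$ or $0$ at the center. Call it *falling* in the first case. The falling ramps are those in coordinate $1$ for a west cell, and in coordinates $2$ and $3$ for an east cell. In particular, push coordinates give falling ramps.

We realize $\mathbf 1[z=z_0](\psi-\psi(o))$ for each summand $\psi$ of $g$. Adding the results proves the lemma.

(a) *A term containing a falling ramp,* with all its ramps at distance at least $30H$. If the push coordinate of the appropriate reader is absent, include in the maximum a ramp in that coordinate located at distance $20H$. This leaves the term unchanged, since the term already equals $w$ wherever the new ramp is nonzero. Now use (9).

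(b) *A negative multiple of a falling ramp.* Use case (a) and the identity

$$-\mathbf 1[z=z_0]\,g'=\mathbf 1[z\ne z_0]\,g'-g', \tag{10}$$

whose last summand is a ridge when $g'$ is a ridge.

(c) *A term containing no falling ramp.* Choose a falling ramp $r$ located at distance $30H$. Its support is disjoint from that of $\psi$, so

$$\psi=\big(\max(\psi,wr)-w\big)-w(r-1).$$

Use (a) and (b).

(d) *A negative multiple of any other ramp.* Use (10) and (c). ∎

**The instance.** A bump whose weight depends on a cell is a sum of two nonnegative multiples of $B_q$, one conditional on each value of the cell. By (P) and Lemmas 3 and 5, both are realizable. The times $j_W,j_E$ are linear combinations of literals. Moreover, $\varphi$ vanishes at the west cells and $1-\varphi$ at the east cells. Lemma 5 therefore applies to the clock as well.

Thus $E$ is realizable with polynomially many activities. For the purpose of reading the answer, attach to each cell one extra pair of readers carrying no term, with the accompanying plain activity for an east cell. By (9), this changes only the ridge, the constant and the errors.

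It remains to supply a ridge, say $\sum_cg_c(t_c)$. Choose $K\ge10^4M$ greater than the Lipschitz constants of the $g_c$. For each $c$ add a *spring*: an activity whose cost in criterion $c$ is the inverse of the strictly decreasing function

$$\tau\mapsto-K\tau+g_c(\tau),\qquad-R\le\tau\le R,$$

and whose other costs equal $-R$. Its rest position is $-Kt_c+g_c(t_c)$.

Take $\varepsilon=1/(1000n)$, where $n$ is the final number of activities, which does not depend on $\varepsilon$. On the tube we now have

$$\sum_i\lambda_i=-K\eta+\tilde E+\text{constant}, \tag{11}$$

where $\tilde E-E$ has absolute value and local Lipschitz constant at most $0.1$. All the data are rational and computable in polynomial time.

### 3.7 Proof of Theorem 3

Choose a point of the tube on the semicircle joining lanes $1$ and $2$, with offset at most $1$, $\eta=0$ and rational level vector $t^0$. Put $x_i^0=\lambda_i$ at that point and $L=\sum x_i^0$. The springs ensure that $F(x^0)=t^0$, so $\Phi(x^0)=0$. The initial value $E_0$ of $\tilde E$ is at most $-188N$.

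*Every path in the valley stays in the tube.* Consider a path in $V(x^0)$ starting at $x^0$, and put $t=F(x)$. Until it reaches the boundary of the tube, $t$ determines a continuously moving point of the tube.

During this time $x_i\ge\lambda_i$ for every $i$. For plain activities, springs and free readers, this follows from admissibility. For a held reader, (7) forces $x_i>\xi^*$ when $t_b\ge o_b-1$, while $\xi^*$ is inadmissible when $t_b<o_b$. So $x_i$ cannot cross $\xi^*$. It is above $\xi^*$ initially and whenever the reader becomes held on a semicircle, so it remains there. Admissibility then gives $x_i\ge\lambda_i$.

Since $\eta\le0$ and $\sum x_i=L$, equation (11) yields

$$\sum_i(x_i-\lambda_i)+K|\eta|+\tilde E=E_0. \tag{12}$$

We have $|\tilde E-E_{\rm wall}|\le M/3$ on the tube, and $E_{\rm wall}=0$ at the start. Therefore

$$\sum_i(x_i-\lambda_i)+K|\eta|+E_{\rm wall}<M. \tag{13}$$

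This gives $|\eta|<10^{-4}$ and, by Lemma 4, an offset of at most $9.02$. The two ends of $\Gamma$ cannot be reached either. The clock there equals $-100N$ and $0$, respectively, so $\tilde E>E_0$, contrary to (12). The path thus never reaches the boundary of the tube.

*The readers display the cells.* When a free reader has $t_b=o_b$, (8) gives $\lambda_i\le\xi^*-M$, and then (13) gives $x_i<\xi^*$. It cannot cross $\xi^*$ while $t_b<o_b$. Together with the initial position, this shows that

$$x_i<\xi^*\quad\text{for every free reader with }t_b\le o_b. \tag{14}$$

In the central station all readers have $t_b<o_b$. There a reader is held exactly when $x_i>\xi^*$, so the allocation displays every cell.

*There is no premature local minimum.* Suppose the path ends at $x$, outside the central station of the last lane. We construct $t',x'$ arbitrarily near $t,x$ such that each $x_i'$ is admissible at $t'$ and

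$$\sum t'_c<\sum t_c,\qquad\sum x_i'\le L. \tag{15}$$

The small deficit $L-\sum x'_i$ can then be given to a spring, which raises none of its costs. The result is a nearby feasible allocation with smaller $\Phi$.

First suppose that some $x_i>\lambda_i$. For each such activity the whole interval $[\lambda_i,x_i]$ is admissible; for free readers this uses (14). Each cost is strictly monotone on every piece where it exceeds $-R$. Hence, on decreasing $x_i$ slightly, all three of its costs fall strictly below the levels $t_c$. Make these decreases. Then lower $\eta$ by a much smaller amount, keeping the remaining activities at their rest positions. This gives (15).

Now suppose that $x_i=\lambda_i$ for all $i$. Move $p$ slightly in the direction supplied by Lemma 4, keeping every activity at its rest position. By (11), $\sum\lambda_i$ strictly decreases. By continuity it remains below $L$ after a sufficiently small decrease of $\eta$. This again gives (15).

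*Conclusion.* Every local minimum in $V(x^0)$ therefore lies in the central station of the last lane. Its readers display the west register, which holds $\sigma_{2^\gamma-1}$ and hence $\pi^T(u)$. This proves PSPACE-hardness, and Section 2.2 gives membership. Part (i) follows.

For (ii), take the identity circuit on one bit and $T=1$. A path to a local minimum must visit central stations in which the west register holds $\sigma_3,\sigma_5,\dots,\sigma_{2^\gamma-1}$, in this order. The phases of these $2^{\gamma-1}-1$ states alternate. The allocation of a fixed reader of the west phase must consequently cross $\xi^*$ at least $2^{\gamma-1}-2$ times. Along one segment it can cross at most once. ∎

## 4. EXAMPLES

The first example shows why the one-criterion test of [6] has no direct counterpart for two criteria. Use the costs (3) with $n=3$. At the origin every first cost has a strict local maximum, every second cost has a strict local minimum, and all are tight, whatever the weights.

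For $w=(1,2,3)$ we have $\Phi(\tau,2\tau,-3\tau)=-\tau/12$ for $0\le\tau\le1$, so the origin is not a local minimum. For $w=(1,2,4)$ there is no partition, and the origin is the only local minimum. The directions of variation are identical in the two instances.

The second example shows what the third criterion contributes. Take one activity on $[0,2]$ with costs

$$f_1(\xi)=-\xi,\qquad f_2(\xi)=1-|\xi-1|.$$

Start at $\xi=0$ and keep $\xi$ at the left end of its admissible component, while $(t_1,t_2)$ travels around the rectangle

$$(0,\tfrac12)\to(0,2)\to(-2,2)\to(-2,\tfrac12)\to(0,\tfrac12).$$

The activity is pushed to $\xi=2$ while the peak of $f_2$ is admissible. The peak then becomes inadmissible, and the activity finishes at $\xi=3/2$. The levels have returned to their starting values, but the activity has recorded the circuit.

With two criteria this circuit changes $t_1+t_2$, and Lemma 2 limits what can happen between critical levels. A third criterion can absorb the change through $t_3=-t_1-t_2$. The readers of Section 3.6 use this freedom to store and overwrite bits at almost constant total cost.

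## 5. CONCLUSIONS

For piecewise linear costs and a single resource, the length of a descent changes abruptly between two and three minimax criteria. With two, every valley contains a path of polynomially many segments from the starting point to a local minimum. The only computational obstacle is the local test at tied breakpoints, and it is absent for the fair objective. With three, a valley can be an exponentially long passage whose local minima all encode the result of a polynomial-space computation.

Theorem 3 concerns the valley of a specified allocation, and its instances use numbers of exponential magnitude. It does not settle the case of polynomially bounded data. Nor does it settle whether, once ties are excluded, some local minimum elsewhere in the feasible set can be found efficiently. These questions remain open, as does descent with two criteria and two resources.
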